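\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\R}{\mathbb R}
\newcommand{\MI}{\mathcal I}
\newcommand{\ME}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[The critical weight for Cauchy-type densities]{A monotonicity principle for logarithmic Sobolev constants and the critical weight for Cauchy-type densities on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\small
\parbox{0.85\textwidth}{
\textbf{Abstract.}
For a smooth, positive, even density and a smooth, positive, even weight on an interval, let $\rho\le\lambda$ be the optimal constants in the weighted logarithmic Sobolev and Poincar\'e inequalities, and assume $\lambda>0$. We prove that $\rho/\lambda$ cannot decrease when the weight is multiplied by a nondecreasing function of $|x|$. For the Cauchy-type density $C_\beta(1+x^2)^{-\beta}$, $\beta>1/2$, with weight $(1+x^2)^\alpha$, $\alpha\ge1$, we deduce that $\rho=\lambda$ exactly when $\alpha$ is at least a critical exponent $\alpha_c(\beta)\in(1,3/2]$. We show that $\alpha_c(\beta)=3/2-3/(16\beta)+o(1/\beta)$ as $\beta\to\infty$. We also prove that the constant obtained by Furioli, Pulvirenti, Terraneo and Toscani for $1<\alpha<\beta$ can be improved at most by the factor $e$, and that this bound is best possible.}
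\end{center}
\medskip

\section{Introduction}\label{intro}

The subject of this paper is the ratio between the optimal constants in the one-dimensional logarithmic Sobolev and Poincar\'e inequalities with weight. Our main example is the family of Cauchy-type densities, for which we determine how far the logarithmic Sobolev inequalities of Furioli, Pulvirenti, Terraneo and Toscani \cite{FPTT} can be improved.

Let $X$ be a random variable with density $f$ on $\MI=(-a,a)$, $0<a\le\infty$, and let $w$ be a weight. \emph{All densities and weights in this paper are smooth, positive and even on $\MI$.} We write
\[
\ME_w(\phi)=E\left\{w(X)[\phi'(X)]^2\right\},\qquad
\Ent_f(h)=E[h(X)\log h(X)]-E[h(X)]\log E[h(X)],
\]
and $\Var_f(\phi)$ for the variance of $\phi(X)$. The spectral gap and the logarithmic Sobolev constant are
\begin{equation}\label{def}
\lambda(f,w)=\inf_\phi\frac{\ME_w(\phi)}{\Var_f(\phi)},\qquad
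\rho(f,w)=\inf_\phi\frac{2\,\ME_w(\phi)}{\Ent_f(\phi^2)} .
\end{equation}
The infima run over bounded, locally absolutely continuous functions with nonzero denominator. Bounded smooth functions give the same values.

For the Fokker--Planck equation $\partial_th=\partial_x\big(wf\,\partial_x(h/f)\big)$ with no-flux conditions, $2\rho$ and $2\lambda$ are the best exponential rates, with prefactor one, for the relative entropy and the $\chi^2$-divergence. Linearization gives $\rho\le\lambda$. Equality is known in special cases, such as the Gaussian \cite{Gr} and ultraspherical \cite{MW} densities; see \cite{Ro98,FI} for further examples. In general, $\rho$ can be computed up to a universal factor \cite{BG,BR}, but such estimates cannot establish equality.

Consider now
\begin{equation}\label{cau}
f_\beta(x)=\frac{C_\beta}{(1+x^2)^\beta},\qquad w(x)=(1+x^2)^\alpha,\qquad x\in\R,\quad\beta>\frac12,\quad\alpha\ge1,
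\end{equation}
and denote the constants \eqref{def} by $\lambda(\beta,\alpha)$ and $\rho(\beta,\alpha)$. Bobkov and Ledoux \cite{BL} proved a logarithmic Sobolev inequality with $\alpha=2$, $\beta>1$, later recovered by intertwining in \cite{BJ}. The gap $\lambda(\beta,1)$ is positive and explicit \cite{BJM}. By means of the Bakry--\'Emery criterion \cite{BE}, it is shown in \cite[Theorem 7]{FPTT} that, for $1<\alpha<\beta$,
\begin{equation}\label{r}
\rho(\beta,\alpha)\ge r_{\beta,\alpha}:=
\begin{cases}
(2\beta-\alpha)\left(\dfrac{\alpha-1}{2-\alpha}\right)^{3-2\alpha}&1<\alpha<\frac32,\\[2mm]
2\beta-\alpha&\alpha\ge\frac32 .
\end{cases}
\end{equation}
The smallest admissible growth of the weight is $x^2\log|x|$ \cite{CGW,ZQL}. Huguet \cite{Hu} found the optimal constant for a weight with this growth, and his inequality improves \eqref{r} when $\alpha$ is close to $1$. Among the powers $\alpha>1$, the optimal constant has been identified, as far as we know, only for $\alpha=2$ and $\alpha=2\beta$. A change of variable reduces these two cases to the ultraspherical and the uniform density.

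Our first result holds for every even density. If $\lambda(f,w_0)>0$ and $w_1/w_0$ is a nondecreasing function of $|x|$, then
\begin{equation}\label{mono}
\frac{\rho(f,w_1)}{\lambda(f,w_1)}\ge\frac{\rho(f,w_0)}{\lambda(f,w_0)} .
\end{equation}
No convexity or curvature assumption is needed. In statistical language, $\lambda/\rho$ is monotone for van Zwet's kurtosis ordering of symmetric laws \cite{vZ}. We are not aware of an earlier comparison theorem for this ratio.

For the Cauchy-type densities, \eqref{mono} produces a single transition. For every $\beta>1/2$ there is $\alpha_c(\beta)\in(1,3/2]$ such that
\[
\rho(\beta,\alpha)=\lambda(\beta,\alpha)\quad\Longleftrightarrow\quad\alpha\ge\alpha_c(\beta),
\]
and we locate it for large $\beta$:
\[
\alpha_c(\beta)=\frac32-\frac3{16\beta}+o\Big(\frac1\beta\Big).
\]
So \eqref{r} can be improved all the way to the spectral gap from $\alpha_c(\beta)$ on, and not before. The exponent $3/2$, which enters \eqref{r} through the method of proof, is the least one for which this is possible for all $\beta$. We also bound the size of any improvement: in the whole range $1<\alpha<\beta$,
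\[
\rho(\beta,\alpha)<e\,r_{\beta,\alpha},
\]
and $e$ cannot be replaced by a smaller number.

The proof of \eqref{mono} uses several known ideas. The existence of a minimizer $u$ for $\rho$ when $\rho<\lambda$ is due to Rothaus \cite{Ro80,Ro81}, and the reduction to monotone functions to Miclo \cite{Mi}. Dividing a derivative by that of the first eigenfunction $g$ is the device behind the Chen--Wang formula \cite{CW} and the intertwinings of \cite{BJ}. Differentiation along a path of coefficients is classical for eigenvalue gaps \cite{La}. The new step is a reflection argument, which shows that the even part of $(u'/g')^2$ increases with $|x|$. In other words, the energy of $u$ lies farther from the origin than that of $g$.

Section \ref{sec:mono} proves \eqref{mono}. Section \ref{sec:e} contains the upper bounds for Cauchy-type densities that lead to the factor $e$. Section \ref{sec:crit} is devoted to the critical exponent.

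\section{A monotonicity principle for even densities}\label{sec:mono}

The result of this Section is the following.

\begin{thm}[Monotonicity in the weight]\label{T-mono}
Let the density $f$ and the weights $w_0,w_1$ be smooth, positive and even on $(-a,a)$. Suppose that $\lambda(f,w_0)>0$ and that $w_1/w_0$ is nondecreasing on $[0,a)$. Then $\lambda(f,w_1)>0$ and \eqref{mono} holds. In particular, if $\rho=\lambda$ for the weight $w_0$, then $\rho=\lambda$ for the weight $w_1$.
\end{thm}

Write $\lambda(X)$ and $\rho(X)$ for the constants with weight $w=1$.

\begin{cor}[Kurtosis ordering]\label{C-kurt}
Let $X$ have a smooth, positive, even density on $(-a,a)$, with $\lambda(X)>0$. Let $T$ be smooth and odd, with $T'>0$, and concave on $[0,a)$. Then
\[
\frac{\rho(T(X))}{\lambda(T(X))}\ge\frac{\rho(X)}{\lambda(X)} .
\]
\end{cor}

\begin{proof}
The constants of $T(X)$ are those of $X$ with the weight $(T')^{-2}$, which is even and nondecreasing on $[0,a)$.
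\end{proof}

\subsection{Reduction to a compact interval}

Let $K\subset\MI$ be an interval of probability $\mu_K$, and set $f_K=f/\mu_K$ on $K$. We have
\[
\Var_f(\phi)=\inf_c\int(\phi-c)^2f\,dx,\qquad
\Ent_f(h)=\inf_{c>0}\int\Big(h\log\frac hc-h+c\Big)f\,dx .
\]
Both integrands are nonnegative, so that
\begin{equation}\label{restr}
\Var_f(\phi)\ge\mu_K\Var_{f_K}(\phi),\qquad\Ent_f(\phi^2)\ge\mu_K\Ent_{f_K}(\phi^2).
\end{equation}
Let $\lambda_R,\rho_R$ be the constants of $(f_K,w)$ for $K=[-R,R]$, $R<a$. Extending test functions by constants outside $K$, we get from \eqref{restr} that $\lambda_R\ge\lambda$ and $\rho_R\ge\rho$. On the other hand, for a fixed $\phi$ the quotients on $[-R,R]$ converge to those on $\MI$. Therefore
\begin{equation}\label{trunc}
\lambda=\inf_R\lambda_R=\lim_{R\to a}\lambda_R,\qquad\rho=\inf_R\rho_R=\lim_{R\to a}\rho_R .
\end{equation}

In the next two lemmas, $f$ and $w$ are smooth, positive and even on the compact interval $[-R,R]$, and we drop the index $R$. By Sturm--Liouville theory, $\lambda>0$ is attained by an odd function $g$, with $g'>0$ on $(-R,R)$. Its flux $J=wfg'$ is even and satisfies
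\begin{equation}\label{eig}
J'=-\lambda fg,\qquad J(\pm R)=0 .
\end{equation}
The first lemma is essentially contained in \cite{Ro80,Ro81,Mi}. We give a short proof of the form we need.

\begin{lem}\label{L-ext}
If $\rho<\lambda$, then $\rho>0$, and $\rho$ is attained by a smooth function $u>0$ such that $u'>0$ on $(-R,R)$ and
\begin{equation}\label{EL}
(wfu')'=-\rho f\,u\log u,\qquad u'(\pm R)=0 .
\end{equation}
\end{lem}

\begin{proof}
Take a minimizing sequence with $u_n\ge0$ and $\int u_n^2f\,dx=1$. Since
\[
\Ent_f(u_n^2)\le\log\|u_n\|_\infty^2\le C+\log\big(1+\ME_w(u_n)\big),
\]
the energies are bounded. A subsequence converges uniformly, and weakly in $H^1$, to some $u\ge0$. If $u\equiv1$, Taylor's formula gives
\[
\Ent_f(u_n^2)=(2+o(1))\int(u_n-1)^2f\,dx=(2+o(1))\Var_f(u_n),
\]
which contradicts $\rho<\lambda$. Hence $u$ is a nonconstant minimizer, $\rho>0$, and \eqref{EL} is the Euler--Lagrange equation.

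The function $t\log t$ satisfies Osgood's condition, so the Cauchy problem for \eqref{EL} has a unique solution. At a zero of $u$ we would also have $u'=0$; thus $u>0$. For the same reason, no positive minimizer is constant on a subinterval.

Suppose that $u'(c)=0$ at an interior point. One of the intervals $[-R,c]$, $[c,R]$, say $K$, satisfies $\int_Ku^2f_K\,dx\le1$. Let $\tilde u=u$ on $K$ and $\tilde u=u(c)$ elsewhere. Multiplying \eqref{EL} by $u$, integrating over $K$ and using \eqref{restr}, we find
\[
2\ME_w(\tilde u)=\rho\int_Ku^2\log u^2\,f\,dx\le\rho\,\mu_K\Ent_{f_K}(u^2)\le\rho\Ent_f(\tilde u^2).
\]
As $u$ is not constant on $K$, the function $\tilde u$ is a positive minimizer. But it is constant on a subinterval, a contradiction. So $u'$ has a constant sign on $(-R,R)$, and we replace $u(x)$ by $u(-x)$ if necessary.
\end{proof}

\subsection{A reflection argument}

Assume $\rho<\lambda$, and define
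\begin{equation}\label{mV}
m=\frac{u'}{g'},\qquad V=\rho\log u-(\lambda-\rho),\qquad\Theta=\frac{J^2m'}{f}.
\end{equation}
The function $m$ is positive on $(-R,R)$, and it extends continuously to $\pm R$ because $g''(\pm R)\ne0$. Equation \eqref{EL} reads $(Jm)'=-\rho fu\log u$. Together with \eqref{eig}, it gives
\begin{equation}\label{Theta}
\Theta=J\,(\lambda gm-\rho u\log u),\qquad\Theta'=-Jg'\,m\,V,\qquad\Theta(\pm R)=0 .
\end{equation}

\begin{lem}\label{L-refl}
If $\rho<\lambda$, then $m'>0$ on $(-R,R)$, and $m(x)^2+m(-x)^2$ is increasing on $(0,R)$.
\end{lem}

\begin{proof}
Since $V'>0$, it follows from \eqref{Theta} that $\Theta$ first increases and then decreases. Hence $\Theta>0$, that is $m'>0$, on $(-R,R)$.

Dividing the inequality $\Theta>0$ by $\rho Ju'$, we obtain
\begin{equation}\label{key}
\frac V{V'}\le\frac{u\log u}{u'}<\frac\lambda\rho\,\frac g{g'}\qquad\text{on }(-R,R).
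\end{equation}
In particular $V(x)<0$ for $x\le0$. The right-hand side of \eqref{key} is odd, so it disappears when we add the inequalities at $x$ and $-x$. This gives
\[
V(x)V'(-x)+V(-x)V'(x)<0 .
\]
Consequently the function $q(x)=-V(x)/V(-x)$, $0\le x<R$, satisfies $q(0)=-1$ and
\[
q'(x)=-\frac{V'(x)V(-x)+V(x)V'(-x)}{V(-x)^2}>0 .
\]

Let $\Delta(x)=\Theta(x)-\Theta(-x)$. Since $Jg'$ is even, \eqref{Theta} yields, for $0<x<R$,
\[
\Delta'(x)=J(x)g'(x)\,m(-x)\,|V(-x)|\left[1-q(x)\,\frac{m(x)}{m(-x)}\right].
\]
The bracket is positive as long as $q\le0$. Afterwards it is strictly decreasing, because $q$ and $m(x)/m(-x)$ are positive and increasing. Since $\Delta(0)=\Delta(R)=0$, we conclude that $\Delta>0$ on $(0,R)$.

As $J^2/f$ is even, this means that $m'(x)>m'(-x)>0$. We also have $m(x)>m(-x)>0$. Therefore
\[
\frac d{dx}\left[m(x)^2+m(-x)^2\right]=2\left[m(x)m'(x)-m(-x)m'(-x)\right]>0 .\qedhere
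\]
\end{proof}

\subsection{Proof of Theorem \ref{T-mono}}

Since $w_1\ge cw_0$ with $c=w_1(0)/w_0(0)$, we have $\lambda(f,w_1)>0$. By \eqref{trunc}, it is enough to prove \eqref{mono} on $[-R,R]$.

Let $h=\log(w_1/w_0)$ and $w_t=w_0e^{th}$ for $0\le t\le1$, and call $\rho(t),\lambda(t)$ the corresponding constants. They are positive, and their logarithms are Lipschitz in $t$ with constant $\|h\|_\infty$. So it suffices to show that
\[
\Lambda(t)=\log\rho(t)-\log\lambda(t)\le0
\]
has a nonnegative derivative at each $t\in(0,1)$ where both terms are differentiable.

If $\Lambda(t)=0$, then $t$ is a maximum point and $\Lambda'(t)=0$. If $\Lambda(t)<0$, let $u$ and $g$ be the minimizers for the weight $w_t$. The functions
\[
s\mapsto\log\ME_{w_s}(u)-\log\rho(s),\qquad s\mapsto\log\ME_{w_s}(g)-\log\lambda(s)
\]
have a minimum at $s=t$. Hence
\[
\Lambda'(t)=\frac{\int hw_t(u')^2f\,dx}{\int w_t(u')^2f\,dx}-\frac{\int hw_t(g')^2f\,dx}{\int w_t(g')^2f\,dx}
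=\frac{\Cov\big(h(Y),N(Y)\big)}{E[N(Y)]},
\]
where $N(x)=m(x)^2+m(-x)^2$ and $Y$ has density proportional to $w_t(g')^2f$ on $(0,R)$. The function $h$ is nondecreasing on $(0,R)$ by assumption, and so is $N$ by Lemma \ref{L-refl}. By Chebyshev's inequality the covariance is nonnegative. \qed

\section{Upper bounds for Cauchy-type densities}\label{sec:e}

We turn to \eqref{cau}. In this Section we set
\[
\varepsilon=\alpha-1,\qquad\kappa=2\beta-1 .
\]
Since $C_\beta=\Gamma(\beta)/(\sqrt\pi\,\Gamma(\beta-\frac12))$, the log-convexity of $\Gamma$ gives
\begin{equation}\label{Cb}
\beta-1\le\pi C_\beta^2\le\beta-\tfrac12 .
\end{equation}

\subsection{Weights close to the quadratic one}

\begin{thm}[Two-sided bound]\label{T-two}
Let $\beta>1/2$ and $0<\varepsilon\le\kappa$. Then
\begin{equation}\label{two}
e^{-2\beta\varepsilon/\kappa}\le\frac{\rho(\beta,\alpha)}{e\,\kappa\,\varepsilon}\le\left(\frac{2e^{\varepsilon/(3\kappa)}}{\varepsilon}\right)^{\varepsilon/\kappa}.
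\end{equation}
In particular, for fixed $\beta$, $\rho(\beta,\alpha)\sim e\,(2\beta-1)(\alpha-1)$ as $\alpha\downarrow1$.
\end{thm}

\begin{proof}
The lower bound is a direct consequence of Huguet's inequality \cite[Corollary 3.3]{Hu}, which states that, for $\beta>1/2$,
\[
\Ent_{f_\beta}(\phi^2)\le\frac2\kappa\,E\left\{(1+X^2)\Big(\frac{2\beta}\kappa+\log(1+X^2)\Big)[\phi'(X)]^2\right\}.
\]
One applies $t\le e^{\varepsilon t}/(e\varepsilon)$ with $t=2\beta/\kappa+\log(1+x^2)$.

For the upper bound we construct a test function. Let $\bar F(x)=P(|X|>|x|)$ and $c=2C_\beta/\kappa$. Then
\[
\bar F(x)\ge2C_\beta\int_{|x|}^\infty s(1+s^2)^{-\beta-1/2}\,ds=c\,(1+x^2)^{-\kappa/2}.
\]
Put $p=\kappa/(2\varepsilon)$. Since $\varepsilon\le\kappa$, for $x\ne0$ we get
\[
w\,(\bar F')^2=\kappa^2c^2(1+x^2)^{-(\kappa-\varepsilon)}\le\kappa^2c^{1/p}\,\bar F^{\,2-1/p}.
\]
Thus $\tau=\bar F^{1/p}$ satisfies $w(\tau')^2\le4\varepsilon^2c^{1/p}\tau$. Moreover $\bar F(X)$ is uniform, so $\tau(X)$ has density $pt^{p-1}$ on $(0,1)$.

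Take $\phi=e^{-B\tau/2}$ with $B=e^2\,\Gamma(p+1)^{1/p}$, and let $M=E[\phi^2(X)]$. Extending the integral to $(0,\infty)$ and, respectively, integrating by parts, we find
\[
M\le\Gamma(p+1)B^{-p}=e^{-2p},\qquad B\,E[\tau(X)\phi^2(X)]\le pM .
\]
It follows that
\[
\Ent_{f_\beta}(\phi^2)=-B\,E[\tau(X)\phi^2(X)]-M\log M\ge pM,\qquad
\ME_w(\phi)\le\varepsilon^2c^{1/p}B\,pM .
\]
Hence $\rho(\beta,\alpha)\le2e^2\varepsilon^2\big(c\,\Gamma(p+1)\big)^{1/p}$. Stirling's bound gives
\[
\Gamma(p+1)\le(p/e)^p\sqrt{2\pi p}\;e^{1/(12p)},
\]
while $2\pi pc^2\le2/\varepsilon$ by \eqref{Cb}. Substituting, we obtain the upper bound in \eqref{two}.
\end{proof}

\subsection{The factor $e$}

\begin{thm}[Largest possible improvement]\label{T-e}
Let $r_{\beta,\alpha}$ be given by \eqref{r}. For all $1<\alpha<\beta$,
\[
\rho(\beta,\alpha)<e\,r_{\beta,\alpha}.
\]
For every fixed $\beta>1$, the ratio $\rho(\beta,\alpha)/r_{\beta,\alpha}$ tends to $e$ as $\alpha\downarrow1$.
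\end{thm}

\begin{proof}
The condition $\alpha<\beta$ means $\kappa>1+2\varepsilon$, and for $\varepsilon<1/2$
\[
r_{\beta,\alpha}=(\kappa-\varepsilon)\Big(\frac\varepsilon{1-\varepsilon}\Big)^{1-2\varepsilon}.
\]
So $r_{\beta,\alpha}\sim\kappa\varepsilon$ as $\varepsilon\to0$, and the limit follows from Theorem \ref{T-two}. For the inequality we distinguish three cases.

If $\varepsilon<1/4$, then $2e^{\varepsilon/(3\kappa)}<2e^{1/12}<9/4<(1-\varepsilon)^2/\varepsilon$. Since $\kappa>1$, \eqref{two} gives
\[
\rho(\beta,\alpha)<e\kappa\varepsilon\Big(\frac{1-\varepsilon}\varepsilon\Big)^{2\varepsilon}
=e\,\kappa(1-\varepsilon)\Big(\frac\varepsilon{1-\varepsilon}\Big)^{1-2\varepsilon}<e\,r_{\beta,\alpha}.
\]

If $1/4\le\varepsilon<1/2$, we test with $x/\sqrt{1+x^2}$. Its variance is $1/(2\beta)$, and its energy for the weight $(1+x^2)^2$ is $\kappa/(2\beta)$. Hence $\rho(\beta,\alpha)\le\lambda(\beta,2)\le\kappa$. On the other hand $\kappa-\varepsilon>3\kappa/4$ and $(\varepsilon/(1-\varepsilon))^{1-2\varepsilon}\ge3^{-1/2}$. Therefore $e\,r_{\beta,\alpha}>e\sqrt3\,\kappa/4>\kappa$.

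If $\varepsilon\ge1/2$, we test with the distribution function of $X$, whose variance is $1/12$. By \eqref{Cb} and $3\beta-\alpha-1>2\beta-1$,
\[
\rho(\beta,\alpha)\le\lambda(\beta,\alpha)\le\frac{12\,C_\beta^3}{C_{3\beta-\alpha}}
\le\frac{12}\pi\,\frac{(\beta-\frac12)^{3/2}}{(3\beta-\alpha-1)^{1/2}}<\frac{6\sqrt2}\pi\Big(\beta-\frac12\Big).
\]
Since $6\sqrt2/\pi<2.701<e$ and $\beta-\frac12<2\beta-\alpha$, the proof is complete.
\end{proof}

\section{The critical weight for Cauchy-type densities}\label{sec:crit}

\begin{thm}[Critical exponent]\label{T-crit}
For every $\beta>1/2$, the ratio $\rho(\beta,\alpha)/\lambda(\beta,\alpha)$ is a nondecreasing function of $\alpha\ge1$. There is a number $\alpha_c(\beta)$, with
\[
1<\alpha_c(\beta)\le\min\{3/2,\,2\beta\},
\]
such that $\rho(\beta,\alpha)=\lambda(\beta,\alpha)$ for $\alpha\ge\alpha_c(\beta)$, while $\rho(\beta,\alpha)<\lambda(\beta,\alpha)$ for $1\le\alpha<\alpha_c(\beta)$. Moreover,
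\begin{equation}\label{asy}
\lim_{\beta\to\infty}\beta\Big(\frac32-\alpha_c(\beta)\Big)=\frac3{16}.
\end{equation}
\end{thm}

\begin{rem}
For $\alpha\ge\alpha_c(\beta)$, every lower bound on the gap becomes a logarithmic Sobolev inequality. For instance, let $3/2\le\alpha\le2$ and $2\beta+\alpha>3$. The functions
\[
P=\frac{(1+x^2)^{(3-\alpha)/2}}{2\beta+\alpha-3},\qquad Q=x(1+x^2)^{(1-\alpha)/2}
\]
satisfy $(Pf_\beta)'+Qf_\beta=0$, and $Q$ is odd with $Q'>0$. The Chernoff inequality of \cite[Theorem 1]{FPTT} then gives $\lambda(f_\beta,P/Q')\ge1$. From $(1+x^2)^{2-\alpha}\le1+(2-\alpha)x^2$ we get $P/Q'\le(1+x^2)^\alpha/(2\beta+\alpha-3)$. Thus $\rho(\beta,\alpha)\ge2\beta+\alpha-3$, to be compared with $2\beta-\alpha$ in \eqref{r}. At $\alpha=2$ this is the optimal ultraspherical constant $2\beta-1$ of \cite{MW}.
\end{rem}

\subsection{A necessary condition for strict inequality}

We return to the compact setting of Lemma \ref{L-refl}, and introduce
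\[
G=w\,(g')^2,\qquad\sigma=\frac um,\qquad D(x)=m(x)^2-m(-x)^2 .
\]
By Lemma \ref{L-refl}, $D$ is positive and increasing on $(0,R)$.

\begin{lem}\label{L-id}
If $\rho<\lambda$, the function $S=J^2m^2\sigma'/f$ vanishes at $\pm R$ and satisfies
\begin{equation}\label{S}
S'=J\left[m^2G'-(\lambda-\rho)uu'\right]<Jm^2G'\qquad\text{on }(-R,R).
\end{equation}
In particular,
\begin{equation}\label{nec}
\int_0^RD\,G'J\,dx>0 .
\end{equation}
\end{lem}

\begin{proof}
We have $G=Jg'/f$ and
\begin{equation}\label{sig}
\sigma'=g'-\sigma\,\frac{m'}m .
\end{equation}
Hence $S=m^2JG-u\Theta$, which vanishes at $\pm R$. By \eqref{eig} and \eqref{mV}, $G\,(m^2J)'=u'(2\Theta-\lambda Jgm)$. Using \eqref{Theta}, we get
\[
S'=Jm^2G'+u'\left[\Theta-\lambda Jgm+JuV\right]=Jm^2G'-(\lambda-\rho)Juu' .
\]
Integration over $(-R,R)$ gives \eqref{nec}, because $JG'$ is odd.
\end{proof}

\subsection{Existence of the critical exponent}

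We prove all statements of Theorem \ref{T-crit} except \eqref{asy}. We have $\lambda(\beta,\alpha)\ge\lambda(\beta,1)>0$ by \cite{BJM} or \cite[Theorem 3]{FPTT}. So Theorem \ref{T-mono} shows that $\rho/\lambda$ is nondecreasing in $\alpha$, and Theorem \ref{T-two} shows that it tends to $0$ as $\alpha\downarrow1$. By \eqref{trunc}, both constants are infima of continuous nondecreasing functions of $\alpha$, hence right-continuous. It only remains to check that $\rho=\lambda$ when $\alpha=\min\{3/2,2\beta\}$.

As in \cite{FPTT}, we use the variable $y=\int_0^x(1+t^2)^{-\alpha/2}dt$. The weight becomes $1$, and the density becomes proportional to $e^{-W}$, where
\begin{equation}\label{W}
W=\frac n2\,s,\qquad n=2\beta-\alpha,\qquad s=\log(1+x^2).
\end{equation}
A direct computation gives
\begin{equation}\label{z}
\frac{d^2W}{dy^2}=n\,z(s),\qquad z(s)=(\alpha-1)e^{(\alpha-1)s}+(2-\alpha)e^{(\alpha-2)s}.
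\end{equation}
Restrict $y$ to $[-R,R]$, and let $k=g'$ be the derivative of the eigenfunction. Differentiating $g''-W'g'=-\lambda_Rg$, we obtain
\begin{equation}\label{k}
(e^{-W}k')'=(W''-\lambda_R)\,k\,e^{-W},\qquad k'(0)=0,\qquad k'(R)=-\lambda_Rg(R)<0 .
\end{equation}

For $\alpha=\min\{3/2,2\beta\}$, either $W''=0$, or $W''=n\cosh(s/2)$ with $n>0$. In both cases $W''$ is nondecreasing for $y>0$. By \eqref{k}, the derivative of $e^{-W}k'$ can then change sign on $[0,R]$ only from negative to positive. So the maximum of $e^{-W}k'$ is taken at an endpoint, and $k'\le0$ on $[0,R]$. Since $G=k^2$, condition \eqref{nec} fails. Hence $\rho_R=\lambda_R$ for all $R$, and $\rho=\lambda$ by \eqref{trunc}. \qed

\subsection{The critical exponent for large $\beta$}

Fix $d>0$, and for large real $n$ put
\[
\alpha=\frac32-\frac d{2n},\qquad\beta=\frac{n+\alpha}2,\qquad b=\frac34-d,\qquad\ell=\frac38-d .
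\]
We show that, for all large $n$, $\rho<\lambda$ if $b<0$ and $\rho=\lambda$ if $b>0$. Since $\beta$ takes all large values and $n\sim2\beta$, this proves \eqref{asy}.

We use the variable $\xi=\sqrt n\,y$, which ranges over a bounded interval containing $[-\sqrt n,\sqrt n]$. From now on primes denote derivatives in $\xi$, and $\rho,\lambda$ are the constants for the weight $1$ in this variable, that is, the original ones divided by $n$. We write $Z$ for a standard Gaussian variable and $H_j$ for the monic Hermite polynomials, so that $E[e^{tZ}H_j(Z)]=t^je^{t^2/2}$. Constants $C$ may depend on $d$, but not on $n$.

\medskip
\emph{Step 1: the potential and two test functions.}
By \eqref{W} and \eqref{z}, $W(0)=W'(0)=0$ and $W''=z(s)$ with $s=2W/n$. We have $z(0)=1$, $z_s(0)=-d/n$ and $z_{ss}(0)\to1/4$. Moreover $z_{ss}\ge1/64$ on $[0,\infty)$ as soon as $\alpha\ge5/4$. Hence
\begin{equation}\label{low}
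n^2(W''-1)\ge\frac{W^2}{32}-2dW\ge-32d^2,
\end{equation}
and $W\ge\xi^2/4$ for large $n$.

For $|\xi|\le n^{1/4}$ we have $s\le x^2\le4\xi^2/n$, and $ns\to\xi^2$ locally uniformly. By Taylor's formula, $n^2|W''-1|\le C(1+\xi^4)$ for $|\xi|\le n^{1/4}$, and
\begin{equation}\label{lim}
n^2(W''-1)\to\frac{\xi^4}8-d\,\xi^2=\frac{H_4}8+bH_2+\ell\qquad\text{locally uniformly.}
\end{equation}
Integrating twice, we see that $n^2(W-\xi^2/2)$ converges, up to an additive constant, to
\[
W_1=\frac{H_6}{240}+\frac{b\,H_4}{12}+\frac{\ell\,H_2}2 .
\]
Also, $n^2|e^{-W}-e^{-\xi^2/2}|\le C(1+\xi^6)e^{-\xi^2/4}$ for $|\xi|\le n^{1/4}$. In the remaining region both exponentials are at most $e^{-\xi^2/4}$. By dominated convergence, for every continuous $\psi$ of at most exponential growth,
\begin{equation}\label{exp}
\frac{\int\psi\,e^{-W}d\xi}{\int e^{-W}d\xi}=E[\psi(Z)]-n^{-2}\Cov\big(\psi(Z),W_1(Z)\big)+o(n^{-2}).
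\end{equation}

In particular, the variance of $\xi$ is $1-\ell n^{-2}+o(n^{-2})$, and the test function $\phi=\xi$ gives
\begin{equation}\label{lup}
\lambda\le1+\ell n^{-2}+o(n^{-2}).
\end{equation}
Next fix $t\neq0$, and let $\Pi(t)=t^6/240+bt^4/12+\ell t^2/2$. Apply \eqref{exp} to $e^{t\xi}$ and $\xi e^{t\xi}$. The entropy of $e^{t\xi}$, divided by its mean, is then
\[
\frac{t^2}2-n^{-2}\big(t\,\Pi'(t)-\Pi(t)\big)+o(n^{-2}).
\]
So the test function $\phi=e^{t\xi/2}$ gives
\begin{equation}\label{rup}
\rho\le1+n^{-2}\Big(\ell+\frac{b\,t^2}2+\frac{t^4}{24}\Big)+o(n^{-2}).
\end{equation}

\medskip
\emph{Step 2: the spectral gap, and the case $b<0$.}
Let $R=R_n\to\infty$ be any choice of truncations in the variable $\xi$ such that $\lambda_R-\lambda=o(n^{-2})$; these exist by \eqref{trunc}. Normalize $k=g'$ by $k(0)=1$, and put $U_n=n^2(W''-\lambda_R)$. Equation \eqref{k}, written in the variable $\xi$, gives
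\begin{equation}\label{kint}
n^2e^{-W(\xi)}k'(\xi)=\int_0^\xi U_n\,k\,e^{-W},\qquad\int_0^RU_n\,k\,e^{-W}<0 .
\end{equation}
In particular $\lambda_R\ge\inf W''$. With \eqref{low} and \eqref{lup}, this shows that $n^2(\lambda_R-1)$ is bounded. By continuous dependence in \eqref{k}, $k\to1$ locally in $C^1$. By \eqref{low}, there is $\xi_0$, independent of $n$, such that $U_n\ge0$ on $[\xi_0,R]$. Then \eqref{kint} implies
\begin{equation}\label{kneg}
k'<0\qquad\text{on }[\xi_0,R].
\end{equation}

Let $\ell_*$ be a limit point of $n^2(\lambda_R-1)$. By \eqref{lup}, $\ell_*\le\ell$. By \eqref{lim}, \eqref{kint} and \eqref{kneg}, for every $A\ge\xi_0$,
\[
\int_0^A\Big(\frac{H_4}8+bH_2+\ell-\ell_*\Big)e^{-\xi^2/2}\,d\xi\le0 .
\]
Letting $A\to\infty$, we get $\ell\le\ell_*$. Hence $\lambda=1+\ell n^{-2}+o(n^{-2})$. Since $(H_{j-1}e^{-\xi^2/2})'=-H_je^{-\xi^2/2}$, formula \eqref{kint} also yields
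\begin{equation}\label{klim}
n^2k'\to-\Big(\frac{H_3}8+bH_1\Big)\qquad\text{locally uniformly.}
\end{equation}

If $b<0$, choose $t^2=-6b$ in \eqref{rup}. Then $\lambda-\rho\ge\frac32b^2n^{-2}+o(n^{-2})$, which is positive for large $n$.

\medskip
\emph{Step 3: the case $b>0$.}
Suppose that $\rho<\lambda$ along a sequence $n\to\infty$. By \eqref{trunc}, we can choose $R_n$ in Step 2 so that also $\rho_R<\lambda_R$. Let $u,m,V,\sigma,D$ be the corresponding functions on $[-R,R]$. We shall show that $m$ is asymptotically an exponential, and that this is incompatible with \eqref{nec}.

Put $\nu=k^2e^{-W}$ and $\eta_n=\int_{-R}^R|k'|\,\nu\,d\xi$. For $A\ge\xi_0$, \eqref{kneg} gives
\[
\int_A^R|k'|\,\nu\,d\xi\le\tfrac13\,k(A)^3e^{-A^2/4}.
\]
Since $k'\to0$ locally uniformly, it follows that $\eta_n\to0$. By Lemma \ref{L-id}, the function $\nu m^2\sigma'$ vanishes at $\pm R$, and
\begin{equation}\label{two-id}
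(\nu m^2\sigma')'\le2\,m^2k'\,\nu,\qquad\int_0^RD\,k'\,\nu\,d\xi>0 .
\end{equation}
Integrate the first inequality over $(-R,\xi)$ and over $(\xi,R)$. Since $m$ is increasing and \eqref{kneg} holds, we obtain
\begin{equation}\label{sbound}
-\frac{2\eta_n}{\nu(\xi)}\,\frac{m(\xi_0)^2}{m(\xi)^2}\le\sigma'(\xi)\le\frac{2\eta_n}{\nu(\xi)} .
\end{equation}
For fixed $A\ge\xi_0$, the second inequality in \eqref{two-id} and the monotonicity of $D$ give
\[
D(A)\int_A^{A+1}|k'|\,\nu\,d\xi\le D(\xi_0)\int_0^{\xi_0}|k'|\,\nu\,d\xi .
\]
By \eqref{klim}, both integrals multiplied by $n^2$ have finite positive limits. Hence $D(A)\le C_AD(\xi_0)$ for large $n$, and
\begin{equation}\label{growth}
m(A)^2=D(A)+m(-A)^2\le(C_A+1)\,m(\xi_0)^2 .
\end{equation}

We claim that $\sigma$ is bounded away from zero on $[-A,A]$, uniformly for large $n$. Otherwise, the upper bound in \eqref{sbound} would force $\sigma\to0$ uniformly on $[A,A+1]$ along a subsequence. By \eqref{sig},
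\begin{equation}\label{logm}
\frac{m'}m=\frac{k-\sigma'}\sigma ,
\end{equation}
and the numerator is at least $1-o(1)$ on $[A,A+1]$. Thus $m(A+1)/m(A)\to\infty$, which contradicts \eqref{growth} at $A+1$. This proves the claim.

It follows that $v=\log u$ has derivative $v'=k/\sigma$ locally bounded, uniformly in $n$. Equation \eqref{EL} reads
\[
v''+(v')^2-W'v'=-\rho_Rv .
\]
Integrating it over $[0,1]$, we see that $\rho_Rv$, and hence $V$, is locally bounded uniformly in $n$. By \eqref{Theta}, $m$ is a positive solution of $(\nu m')'=-V\nu m$. Harnack's inequality therefore bounds $m(\xi_0)/m(-A)$ for each $A$, uniformly for large $n$.

Now \eqref{sbound} shows that $\sigma'\to0$ locally uniformly. The numbers $t_n=2/\sigma(0)$ are positive and bounded, so we may assume that $t_n\to t\ge0$. By \eqref{logm}, $2m'/m=t_n(1+o(1))$ locally uniformly. Consequently
\[
\frac{D(\xi)}{2t_n\,m(0)^2}\to\frac{\sinh t\xi}t\qquad\text{locally uniformly,}
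\]
where the limit means $\xi$ if $t=0$.

By \eqref{kneg} and \eqref{two-id}, $\int_0^AD\,k'\,\nu\,d\xi>0$ for each $A\ge\xi_0$ and all large $n$. We multiply by $n^2/(2t_nm(0)^2)$, let $n\to\infty$ using \eqref{klim}, and then let $A\to\infty$. The result is
\[
0\ge E\left[\frac{\sinh tZ}t\Big(\frac{H_3(Z)}8+bH_1(Z)\Big)\right]=e^{t^2/2}\Big(\frac{t^2}8+b\Big).
\]
This is impossible for $b>0$. Hence $\rho=\lambda$ for all large $n$, and Theorem \ref{T-crit} is proved. \qed

\section{Conclusions}

For even densities on the line, the ratio of the logarithmic Sobolev constant to the spectral gap is monotone when the weight is made to grow faster. For the Cauchy-type densities with power weights, this gives a single critical exponent, from which on the two constants coincide. The constants of \cite{FPTT} are always within a factor $e$ of the optimal ones, and this factor is approached as the weight tends to $1+x^2$. We have located the critical exponent asymptotically for large $\beta$. Its exact value for a given $\beta$ is not determined here.

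\end{document}
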